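# KL divergence of tree search

Claude

*Autonomous unpublished manuscript*

## Abstract

With continuous scores, best-of-$n$ sampling has Kullback–Leibler divergence $\log n-\frac{n-1}{n}$ from the base distribution. We determine how this formula extends to searches that build a response in steps, drawing $n$ continuations of each partial response that they expand. For best-first search with continuous scores, we find the output distribution and its KL divergence exactly. The divergence is at least $\log n-\frac{n-1}{n}$ per step, and it has an unbiased estimator with polynomial overhead. We deduce that every search with branching factor $n$, for any model and any scores, has KL divergence at most

$$\log R+L\left(\log n-\frac{n-1}{n}\,\varphi\left(\frac LN\right)\right),\qquad \varphi(a)=1+\frac{(1-a)\log(1-a)}{a}.$$

Here $L$, $N$ and $R$ are the expected numbers of steps in the output, of expansions, and of expansions of the empty response. For every fixed-length model with atomless steps and every value of $N/L$, a depth-first search attains this bound. The lower bound and efficient estimation both fail for wide beam search. In the worst case, it takes exponentially many score queries to tell whether its KL divergence per step is close to $0$ or close to $\log n$.

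## 1 Introduction

A language model can be steered at inference time by searching over its samples under the guidance of a reward model. To compare such methods with each other and with reinforcement learning, it is standard to plot reward against the KL divergence from the model to the output distribution, which serves as a measure of optimization [Gao et al., 2023]. Best-of-$n$ sampling is convenient for this purpose because its KL divergence is known in advance. It equals $\log n-\frac{n-1}{n}$ for every continuous score distribution [Stiennon et al., 2020, Hilton, 2023], and is at most this in general [Beirami et al., 2025, Mroueh, 2024].

Many methods in use search over partial responses instead. The simplest, *blockwise best-of-$n$* [Mudgal et al., 2024], commits to the best of $n$ continuations at each step, and Beirami et al. [2025] bound its KL divergence by $\log n-\frac{n-1}{n}$ per step. Other recent work treats softened forms of one-step selection [Phan et al., 2026]. But beam search, best-first search [Polu and Sutskever, 2020] and depth-first search with pruning [Yao et al., 2023] keep several candidates alive or backtrack. For these we know of no formula, and of no general bound better than the logarithm of the number of leaves. The one-step result cannot be applied step by step, because whether a step survives depends on what is later found beneath it and beneath its rivals.

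We show that the best-of-$n$ formula is one end of an exact tradeoff between KL divergence and backtracking. Throughout, $n\ge2$, and $L$, $N$, $R$ and $\varphi$ are as in the abstract. The function $\varphi$ increases from $\varphi(0)=0$ to $\varphi(1)=1$.

- In Section 2, we define searches precisely and describe the output of best-first search in terms of *bottleneck values*.
- In Section 3, we compute the output density of best-first search with continuous scores. Apart from a term $\log R$, each step contributes $\log n-\frac{n-1}{n}\varphi(a)$ to the KL divergence, where $a$ is the probability that the search would still end below the current node if its subtree were resampled. In particular, the KL divergence is at least $\log n-\frac{n-1}{n}$ per step.
- In Section 4, we prove the upper bound for all searches with branching factor $n$, and show that it is attained for fixed-length models with atomless steps. The proof uses convex duality and Pandora's box problem to reduce an arbitrary search to a best-first search.
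- In Section 5, we show that for a discrete model in which distinct prefixes have distinct scores, the formula of Section 3 overestimates by at most $\log(1+np_{\max})$ per step. Here $p_{\max}$ is the largest probability of any single step.
- In Section 6, we estimate the KL divergence of best-first search with continuous scores without bias and with polynomial overhead. For beam search whose width is at least a large multiple of the response length (and at most a small exponential in it), we show that estimation requires exponentially many score queries in the worst case.

For example, take $n=4$, responses of $20$ steps, and $R=1$. Counting leaves bounds the KL divergence by $27.7$ nats. Our results show that every best-first search with continuous scores spends at least $12.7$ nats, and that no search averaging two expansions per step spends more than $23.2$.

## 2 Bottleneck values

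A response is a sequence of at most $T$ *steps*, taken from a standard Borel space. Some nonempty prefixes are declared *complete*, including all those of length $T$. For each incomplete prefix $x$, the model gives a distribution $P(\cdot\mid x)$ for the next step. We also write $P$ for the distribution of the response obtained by sampling steps until the prefix is complete. All sets, functions and kernels are assumed measurable.

It is convenient to draw in advance every sample that a search might request. Consider an infinite sequence of independent random trees. Each root is labeled by the empty prefix. A node with an incomplete label $x$ has $n$ children, labeled by $x$ followed by i.i.d. steps from $P(\cdot\mid x)$. Nodes with complete labels are leaves. A *fresh child* of $x$ means an independent copy of one such child, together with its subtree.

**Definition.** A *search* repeatedly *expands* a root or a previously revealed non-leaf node, thereby revealing the labels of its $n$ children. No node is expanded twice. Eventually it outputs the label $Y$ of a revealed leaf. Its decisions may depend in any way on the revealed labels and on private randomness. We write $Q$ for the distribution of $Y$, and

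$$D=D_{\mathrm{KL}}(Q\parallel P),\quad L=\mathbb E|Y|,\quad N=\mathbb E[\text{nodes expanded}],\quad R=\mathbb E[\text{roots expanded}].$$

We assume that $N<\infty$. Note that $L\le N$.

This covers any algorithm that draws at most $n$ continuations from each non-root node, such as Monte Carlo tree search with branching factor $n$. Rollouts that are used only for evaluation count as private randomness.

A *scoring function* $\sigma$ assigns to each nonempty prefix either a score or the value $-\infty$, meaning *pruned*. Scores are real numbers, or vectors of real numbers compared lexicographically. We apply $\sigma$ to nodes via their labels.

**Definition.** *Best-first search* maintains a *frontier* of revealed, unpruned nodes, initially empty. If the frontier is empty, it expands the next root. Otherwise it removes a highest-scoring node from the frontier, outputs it if it is a leaf, and expands it if not. After each expansion the unpruned children join the frontier. We assume that a single tree produces an output with positive probability, which is then $1/R$.

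Ranking prefixes first by length and then by reward gives blockwise best-of-$n$, or depth-first search with backtracking if some prefixes are pruned. Ranking incomplete prefixes above complete ones gives exhaustive search. A\* search is another instance. Variants that cap the frontier or impose a hard budget are searches, but need not be best-first searches in our sense.

We call the scores *continuous* if, for every incomplete $x$, the score of a fresh child of $x$ has no atoms other than $-\infty$. Any scoring function can be made continuous by *tagging*: we attach to every step an independent uniform variable on $[0,1]$, and append the sequence of tags (padded with zeros) to the score of each unpruned prefix. The tags only break ties.

Define $B(u)=\sigma(u)$ for a leaf $u$, and recursively

$$M(v)=\max_{u\text{ a child of }v}B(u),\qquad B(v)=\min\big(\sigma(v),M(v)\big),$$

where $B$ is not defined for roots. Thus the *bottleneck value* $B(u)$ is the largest, over paths from $u$ down to a leaf, of the smallest score on the path. Such values are a classical tool for analyzing best-first search [Dechter and Pearl, 1985].

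**Lemma 1.** *However ties are broken, best-first search has the following properties.*

*(a) The output lies in the first tree whose root has $M>-\infty$.*

*(b) If the path to the output passes from $v$ to its child $u$, then $B(u)=M(v)$.*

*(c) If a non-root node $v$ is expanded and $M(v)>\sigma(v)$, then the output lies below $v$.*

*Proof.* From the time a node $v$ is expanded until the search stops, every unpruned path from a child of $v$ to a leaf has a node in the frontier. This gives (a).

For (b), suppose that a sibling $u'$ has $B(u')>B(u)$. The output path contains a node $w$ at or below $u$ with $\sigma(w)\le B(u)$. When $w$ is removed, the frontier contains a node at or below $u'$ with score at least $B(u')$, which is a contradiction.

For (c), when $v$ is removed, all other nodes in the frontier have score at most $\sigma(v)$. From then on the frontier always contains a node below $v$ with a higher score, so only nodes below $v$ are removed. □

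## 3 The continuous case

The maximum of $n$ samples with continuous distribution function $F$ has density $nF^{n-1}$ relative to a single sample. Best-first search has one such factor for each step, with bottleneck values in place of scores. For a response $y$ and $1\le t\le|y|$, let

$$b_t(y)=\min_{j\ge t}\sigma(y_{\le j}),\qquad G_t(y)=F_{y_{<t}}\big(b_t(y)\big),$$

where $F_x(s)$ is the probability that a fresh child of $x$ has bottleneck value less than $s$.

For a non-leaf node $v$, let $\mathcal F_v$ be generated by all the labels except those strictly below $v$. Let $E_v$ be the event that the output lies below $v$, and put $a_v=\mathbb P(E_v\mid\mathcal F_v)$. If $v_0,\dots,v_{|Y|}$ is the path to the output, we write $a_t=a_{v_{t-1}}$. We will use the identities

$$\varphi(a)=\frac1a\int_{1-a}^1(-\log u)\,\mathrm du=\sum_{j\ge1}\frac{a^j}{j(j+1)}.\tag{1}$$

**Theorem 1.** *For best-first search with continuous scores,*

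$$\frac{\mathrm dQ}{\mathrm dP}(y)=R\prod_{t=1}^{|y|}n\,G_t(y)^{n-1}\tag{2}$$

*and*

$$D=\log R+\mathbb E\sum_{t=1}^{|Y|}\left(\log n-\frac{n-1}{n}\varphi(a_t)\right),\qquad\text{where}\qquad\mathbb E\sum_{t=1}^{|Y|}\frac1{a_t}\le N.\tag{3}$$

*In particular,*

$$D\ge\log R+L\left(\log n-\frac{n-1}{n}\right),$$

*with equality if and only if almost surely every $a_t$ equals $1$.*

*Proof.* A bottleneck value is the score of one of finitely many nodes, so it has no atoms other than $-\infty$. Hence siblings almost surely have distinct bottleneck values, unless these are $-\infty$. By Lemma 1, the output is found by starting at the first root with $M>-\infty$ and repeatedly moving to the child with the largest $B$.

Consider a path $v_0,\dots,v_\ell$ from a root to a leaf labeled $y$. By induction upwards from the leaf, this leaf is the output if and only if all earlier roots have $M=-\infty$ and

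$$b_t(y)>B(u)\quad\text{for every }1\le t\le\ell\text{ and every sibling }u\text{ of }v_t,\tag{4}$$

up to a null event. In this case $M(v_{t-1})=b_t(y)$ for every $t$.

Given $y$, the subtrees of the siblings are independent, so (4) has probability $\prod_tG_t(y)^{n-1}$. There are $n^\ell$ positions at depth $\ell$ in each tree, and the probabilities that the successive trees are reached sum to $R$. This proves (2). It also proves the following fact, which we use later.

> (∗) Given $Y$, the siblings of each $v_t$ are distributed as independent fresh children of $Y_{<t}$ conditioned on $B<b_t(Y)$.

Now fix a non-leaf node $v$ with label $x$, reached by the path $v_0,\dots,v_s=v$. By the same induction, $E_v$ occurs if and only if all earlier roots have $M=-\infty$, $M(v)>-\infty$, and

$$\min\big(\sigma(v_t),\dots,\sigma(v_s),M(v)\big)>B(u)$$

for every $1\le t\le s$ and every sibling $u$ of $v_t$. Everything here except $M(v)$ is $\mathcal F_v$-measurable. Therefore

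$$E_v=\{M(v)>\tau_v\}\tag{5}$$

for some $\mathcal F_v$-measurable threshold $\tau_v$, possibly $\pm\infty$.

Given $\mathcal F_v$, the variable $M(v)$ is the maximum of $n$ independent bottleneck values of fresh children of $x$. By (5) and the probability integral transform,

$$U_v:=F_x(M(v))^n\ \text{ is uniform on }[1-a_v,1]\text{ given }\mathcal F_v\text{ and }E_v.\tag{6}$$

(The transform is also valid for vector scores. If $Z$ is atomless with distribution function $F$, then $\mathbb E[F(Z)^j]=\frac1{j+1}$ for all $j$, by symmetry among $j+1$ copies.)

Along the output path, $G_t(Y)^n=U_{v_{t-1}}$. Hence, by (2), (6) and (1),

$$\begin{aligned}
D&=\log R+L\log n+\frac{n-1}{n}\sum_v\mathbb E\big[\mathbf 1_{E_v}\log U_v\big]\\
&=\log R+L\log n-\frac{n-1}{n}\sum_v\mathbb E\big[\mathbf 1_{E_v}\varphi(a_v)\big],
\end{aligned}$$

which is the formula in (3).

Whether $v$ is expanded is $\mathcal F_v$-measurable, since nothing below $v$ is seen before then. Thus $a_v=0$ when $v$ is not expanded, and

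$$\mathbb E\sum_t\frac1{a_t}=\sum_v\mathbb E\left[\frac{\mathbf 1_{E_v}}{a_v}\right]=\sum_v\mathbb P(a_v>0)\le N.$$

The final claim holds because $\varphi(a)<\varphi(1)=1$ for $a<1$. □

For blockwise best-of-$n$ every $a_t$ is $1$, and we recover the familiar formula. The theorem says that the possibility of backtracking always increases the KL divergence per step, by an amount that depends on the model and the scores only through the $a_t$.

## 4 The general case

We now drop all assumptions on the search and on the scores.

**Theorem 2.** *For every model and every search,*

$$D\le\log R+L\left(\log n-\frac{n-1}{n}\,\varphi\left(\frac LN\right)\right).\tag{7}$$

*If all responses have length $T$ and every $P(\cdot\mid x)$ is atomless, then for every real $m\ge1$ there is a depth-first search with $R=m$ and $N=mT$ for which equality holds.*

So for such models, the largest KL divergence achievable with an average of at most $m$ expansions at each depth is exactly

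$$\log m+T\left(\log n-\frac{n-1}{n}\,\varphi\left(\frac1m\right)\right).$$

In particular, this is an upper bound for beam search of width $m$, although we do not claim that beam search attains it. At $m=1$ it is the bound of Beirami et al. [2025]. For large $m$ the shortfall from $\log n$ per step is asymptotic to $\frac{n-1}{2nm}$.

To prove (7), we show that best-first searches are extremal among all searches. The following lemma is a version of the index solution to Pandora's box problem [Weitzman, 1979], which was extended to trees by Boodaghians et al. [2020] and Zhang [2026]. We include a proof for our setting, using the capped-value argument of Kleinberg et al. [2016].

**Lemma 2.** *Let $h$ be a bounded function of the response, and let $c,c_0>0$. There is a scoring function for which best-first search, however ties are broken, maximizes $\mathbb E\,h(Y)-cN-c_0R$ among all searches.*

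*Proof.* Let $c_v=c+c_0$ for roots and $c_v=c$ for other non-leaf nodes. We define an index $\iota$, depending only on the label, and a capped value $W$. For a leaf, both equal $h$. For a non-leaf node $v$, let $V(v)$ be the largest value of $W$ among its children. Let $\iota(v)$ be the unique real number with

$$\mathbb E\big[(V(v)-\iota(v))^+\mid\mathcal F_v\big]=c_v,$$

and let $W(v)=\min(\iota(v),V(v))$. Write $\theta$ for the common index of the roots.

For any search, along the output path we have

$$W(v_t)\le V(v_{t-1})=W(v_{t-1})+\big(V(v_{t-1})-\iota(v_{t-1})\big)^+.$$

Since $W(v_0)\le\theta$ and every non-leaf node on this path is expanded,

$$h(Y)\le\theta+\sum_{v\text{ expanded}}\big(V(v)-\iota(v)\big)^+.\tag{8}$$

Whether $v$ is expanded is determined by $\mathcal F_v$ and the private randomness. Taking expectations therefore gives $\mathbb E\,h(Y)\le\theta+cN+c_0R$.

Now let $\sigma=\iota$ where $\iota\ge\theta$, and prune all other prefixes. By induction, $B$ and $M$ are obtained from $W$ and $V$ by replacing values below $\theta$ with $-\infty$. A root has $V>\theta$ with positive probability, so best-first search terminates. By Lemma 1(a), $W(v_0)=\theta$. By Lemma 1(b), $W(v_t)=V(v_{t-1})$. By Lemma 1(a) and (c), every expanded node with $V>\iota$ lies on the output path. Hence (8) is an equality for this search. □

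*Proof of Theorem 2.* Write $\kappa=\frac{n-1}{n}$ and $\psi(m)=\varphi(1/m)$. By (1), $\psi$ is convex and strictly decreasing on $[1,\infty)$. Fix $m>N/L$, and put

$$c=-\kappa\psi'(m)>0,\qquad\lambda=\log n-\kappa\psi(m)-cm.$$

The tangent line to $\psi$ at $m$ gives $\log n-\kappa\varphi(a)\le\lambda+c/a$ for all $0<a\le1$. By (3), any best-first search with continuous scores, whose quantities we mark with primes, satisfies

$$D'\le\log R'+\lambda L'+cN'\le\log R-1+\frac{R'}{R}+\lambda L'+cN'.\tag{9}$$

Recall the Donsker–Varadhan formula: $D_{\mathrm{KL}}(Q\parallel P)$ is the supremum of $\mathbb E_Qf-\log\mathbb E_Pe^f$ over bounded $f$. Fix a bounded $f$, shifted so that $\mathbb E_Pe^f=1$. Apply Lemma 2 with $h(y)=f(y)-\lambda|y|$ and $c_0=1/R$, breaking ties by tagging. The resulting best-first search has continuous scores on the tagged model, and $\mathbb E f(Y')\le D'$ by the same formula. Hence

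$$\begin{aligned}
\mathbb E f(Y)-\lambda L-cN-1&\le\mathbb E f(Y')-\lambda L'-cN'-\frac{R'}{R}&&\text{by Lemma 2}\\
&\le D'-\lambda L'-cN'-\frac{R'}{R}\\
&\le\log R-1&&\text{by (9).}
\end{aligned}$$

Taking the supremum over $f$, and using $N<mL$,

$$D\le\log R+\lambda L+cN\le\log R+L\big(\log n-\kappa\psi(m)\big).$$

Letting $m$ decrease to $N/L$ proves (7).

For the equality case, identify steps with real numbers. Applying the distribution function of $P(\cdot\mid x)$ gives each step a quantile $q$ that is uniform on $[0,1]$ given the preceding steps. Put $a=1/m$ and $\beta=1-(1-a)^{1/n}\le a$. Let $\rho_T=\beta$, and $\rho_t=\beta/a$ for $t<T$. Give a prefix of length $t$ the score $t+q$ if its last quantile $q$ is at least $1-\rho_t$, and prune it otherwise. Best-first search with these continuous scores is a depth-first search.

By induction from the leaves, every fresh child has $B>-\infty$ with probability $\beta$, and every non-leaf node has $M>-\infty$ with probability $1-(1-\beta)^n=a$ given its label. Deeper unpruned nodes almost surely have higher scores. So by Lemma 1, $E_v$ occurs exactly when $v$ is expanded and $M(v)>-\infty$. Thus $a_v=a$ at every expanded node, which gives $R=1/a$ and $T=\sum_v\mathbb E\,a_v=aN$. Equality in (7) now follows from (3). □

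Pruned depth-first searches also appear in work on the cost of finding nearly optimal paths in trees with i.i.d. labels [Karp and Pearl, 1983, Pemantle, 2009]. Here they are exactly extremal, for any dependence between the steps.

## 5 The discrete case

Theorem 2 already applies to discrete models. Theorem 1 applies after tagging, but it then counts the information in the tags as well as that in the response. As in the one-step setting of Hilton [2023], the difference is small when repetitions are rare.

**Proposition 1.** *Suppose that the steps come from a countable set, that no step has conditional probability greater than $p_{\max}$, and that distinct unpruned prefixes have distinct scores. Run best-first search with ties broken by tags, and let $\widetilde D$ be the value (3) for the tagged model. Then the untagged output has $D=\widetilde D-\varepsilon$, where*

$$0\le\varepsilon\le\mathbb E\sum_{t=1}^{|Y|}\log r_t\le L\log(1+np_{\max})$$

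*and $r_t$ is the number of children of $v_{t-1}$ with the same untagged label as $v_t$.*

*Proof.* By the chain rule, $\varepsilon$ is the expected KL divergence from the uniform distribution to the law of the output's tags given the untagged output. In particular, $\varepsilon\ge0$.

Tags are only compared between nodes with identical untagged labels, and the comparison is decided where their paths diverge, at a pair of identical siblings. So the run of the search is determined by the untagged trees together with the ordering of the tags within each group of identical siblings. Given this information, the tags on the output path are independent, and the $t$th is an order statistic of $r_t$ uniform variables. Its density is at most $r_t$. Convexity of KL divergence now gives $\varepsilon\le\mathbb E\sum_t\log r_t$.

By (∗), the expectation of $r_t-1$ given the tagged output is at most $(n-1)p_{\max}/G_t$. By (6),

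$$\mathbb E\sum_t\frac1{G_t}\le L\int_0^1u^{-1/n}\,\mathrm du=\frac{n}{n-1}L.$$

Hence $\mathbb E\sum_t r_t\le L(1+np_{\max})$, and Jensen's inequality completes the proof. □

The numbers $r_t$ can be read off from a run of the search. They will typically equal $1$ when steps are long passages of text, but not when steps are single tokens.

## 6 Measuring the KL divergence

Formula (2) lets us measure the KL divergence of best-first search without access to the model's probabilities. We use inverse binomial sampling [DeGroot, 1959, van Opheusden et al., 2020], which estimates $-\log p$ by the harmonic number $H_{K-1}$, where $K$ is the number of trials up to and including the first success.

Run the search once, obtaining $Y$ after expanding $K_0$ roots. For each $t\le|Y|$, draw fresh children of $Y_{<t}$, which we call *rivals*. Run best-first search from each rival alone, additionally pruning all scores below $b_t(Y)$, and say that the rival *loses* if no leaf is found. Continue until $n-1$ rivals have lost, and let $K_{t,1},\dots,K_{t,n-1}$ be the numbers of rivals needed for the successive losses. Put

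$$\widehat D=H_{K_0-1}+\sum_{t=1}^{|Y|}\left(\log n-\sum_{j=1}^{n-1}H_{K_{t,j}-1}\right).$$

**Theorem 3.** *For best-first search with continuous scores,*

$$\mathbb E\big[\widehat D\mid Y\big]=\log\frac{\mathrm dQ}{\mathrm dP}(Y),$$

*and so $\mathbb E\widehat D=D$. The variance of $\widehat D$ is $O(T^2\log^2n)$, with an absolute constant. The expected number of steps sampled and scored for the rivals is at most $(T+1)nN$, which is $T+1$ times the cost of the search itself.*

The proof is in Appendix A. In the setting of Proposition 1, $\widehat D$ and $\widehat D-\sum_t\log r_t$ have expectations that bracket $D$.

One might hope that Theorems 1 and 3 extend to *beam search* of width $k$. For responses of length $T$, this expands $k$ roots, then expands the $k$ highest-scoring of the $nk$ candidates at each depth, and finally outputs the highest-scoring leaf. Its KL divergence lies between $0$ and $\log k+T\log n$. We show that in the worst case, no efficient procedure can substantially narrow this range.

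**Theorem 4.** *For every $n\ge2$ and $0<\eta<\frac12$, there is a constant $C_0$ such that the following holds whenever $T$ is even and $C_0T\le k\le e^{T/C_0}$. There are a model with $T$ independent steps and two families of continuous, real-valued scoring functions such that beam search of width $k$ has*

$$D\le\eta T\log n\ \text{ on the first family},\qquad D\ge(1-\eta)T\log n\ \text{ on the second}.$$

*Any randomized procedure that knows the model, and identifies the family of every such scoring function with probability at least $\frac23$, must evaluate the scoring function at least $\frac12n^{\eta T/4}$ times in the worst case.*

The idea is that the cutoff for staying in the beam lets candidates that are never output transmit a secret key to the one that is. The KL divergence then depends on the entropy of the key, which is hard to determine. Secret keys play a similar role in undetectable watermarks [Christ et al., 2024]. The proof is in Appendix B. The scoring functions are contrived, so the theorem leaves room for estimators that use further assumptions about the reward model.

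## A Proof for the estimator

*Proof of Theorem 3.* Let $K$ be geometric with success probability $p$, so that $\mathbb P(K>j)=(1-p)^j$. Then

$$\mathbb E H_{K-1}=\sum_{j\ge1}\frac{(1-p)^j}{j}=-\log p,$$

$$\mathbb E H_{K-1}^2=\sum_{j\ge1}(1-p)^j\left(\frac{2H_{j-1}}{j}+\frac1{j^2}\right)=\log^2p+\sum_{j\ge1}\frac{(1-p)^j}{j^2}.$$

So the variance of $H_{K-1}$ is at most $2(1-p)$.

A rival loses exactly when its bottleneck value is below $b_t(Y)$. Hence, given $Y$, the variables $K_0$ and $K_{t,j}$ are independent and geometric, with success probabilities $1/R$ and $G_t(Y)$. The first claim follows from (2).

By (6),

$$\mathbb E\operatorname{Var}\big(\widehat D\mid Y\big)\le2+2\,\mathbb E\sum_t(n-1)(-\log G_t)\le2+2L.$$

Also by (6), each term $\mathbf 1_{\{t\le|Y|\}}(n-1)\log G_t$ has second moment at most $\int_0^1\log^2u\,\mathrm du=2$. So $\log\frac{\mathrm dQ}{\mathrm dP}(Y)$ has standard deviation at most $T(\log n+\sqrt2)$, and the variance bound follows.

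We bound the costs of losing and winning rivals separately. Testing a losing rival expands exactly those nodes that can be reached from it along a path whose scores, including the rival's own, all exceed $b_t(Y)$. By (∗), the $n-1$ losing rivals are distributed like the actual siblings of $v_t$. The actual search expanded all such nodes in the subtrees of those siblings, because it removed a node with score $b_t(Y)$ after expanding $v_{t-1}$. These subtrees are disjoint, so the losing rivals cost at most $nN$ in expectation.

For a node $u$ with $B(u)>-\infty$, let $C(u)$ be the number of steps sampled by best-first search started from $u$ alone, counting the step that created $u$. A winning rival $u$ costs $C(u)$, since the additional pruning affects no node removed by this search.

Fix a non-leaf node $v$ with label $x$. For a fresh child $u$ of $x$, let $\mu$ be the law of $B(u)$, and put $\Gamma(b)=\mathbb E[C(u)\mathbf 1_{\{B(u)>b\}}]$. Given an output below $v$, the expected cost of the winning rivals drawn at $v$ is $(n-1)\Gamma(b)/F_x(b)$, where $b=M(v)$. Away from $-\infty$, the law of $M(v)$ is $nF_x(b)^{n-1}\mu(\mathrm db)$. So by (5), the expected cost of the winning rivals at $v$ given $\mathcal F_v$ is

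$$\int_{b>\tau_v}n(n-1)F_x(b)^{n-2}\,\Gamma(b)\,\mu(\mathrm db).$$

Let $u_1$ and $u_2$ be the actual children of $v$ with the largest and second-largest bottleneck values. The integral equals

$$\mathbb E\big[C(u_1)\mathbf 1_{\{B(u_2)>\tau_v\}}\mid\mathcal F_v\big]\le\mathbb E\big[C(u_1)\mathbf 1_{E_v}\mid\mathcal F_v\big].$$

Summing over $v$, the winning rivals cost at most $\mathbb E\sum_tC(v_t)$ in expectation. The actual search removes nodes from the subtree of $v_t$ in the same order as a search from $v_t$ alone, so each $C(v_t)$ is at most the actual cost. The winning rivals therefore cost at most $TnN$ in expectation. □

## B Proof for beam search

*Proof of Theorem 4.* Put $S=(T-2)/2$ and $J=\lceil\log_nk\rceil$. The hypotheses give $\log k\le T/C_0$ and, for large $C_0$, also $T\ge C_0$ and $J<S$. Let $\mathcal K=\{1,\dots,n^2\}^{S-J}$, so that

$$T\log n-2\log k-4\log n\le\log|\mathcal K|\le T\log n.\tag{10}$$

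**The model.** All the following coordinates are independent. Every step $t$ has a coordinate $u_t$ that is uniform on $[0,1]$. Every step $t\ge2$ has a symbol $z_t$ that is uniform on $\{1,\dots,n^2\}$. The first step has a *priority* $w$ that is uniform on $\{1,\dots,k^3\}$, a *key* $\omega$ that is uniform on $\mathcal K$, and a type. The type is *worker* with probability $\pi=1/(4n^2)$ and *clock* otherwise. A prefix inherits the priority, key and type of its first step.

**The scores.** Each function $g:\mathcal K\to\mathcal K$ defines a scoring function as follows. A clock with key $\omega$ has *targets* $d_j=1$ for $j\le J$, and $(d_{J+1},\dots,d_S)=g(\omega)$. The score at step $1$ is $u_1$. The score at step $t\ge2$ is $(w-1+u_t)/(4k^3)\in[0,\frac14]$ plus the following *main score*, where $1\le j\le S$.

| | step $2j$ | step $2j+1$ | step $T$ |
|---|---|---|---|
| worker | $z_{2j}$ | $-z_{2j}$ | $1$ |
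| clock | $d_j-\frac12$ | $-d_j-\frac12$ | $0$ |

These scores are continuous. A worker outscores a clock at both steps $2j$ and $2j+1$ exactly when $z_{2j}=d_j$.

**The run of the search.** The $k$ nodes kept at depth $1$ have i.i.d. types, priorities and keys. Call the clock of highest priority among them the *leader*, breaking ties by position, and write $d_j^*$ for its targets. (If there is no clock, put $d_j^*=1$.)

For $0\le j\le S$, let $X_j$ be the number of nodes at depth $2j+1$ in the trees that descend from a worker kept at depth $1$ and have $z_{2i}=d_i^*$ for all $i\le j$. Then $X_0$ is binomial with mean $\pi k$. Given the past, $X_j$ is $n$ times a $\mathrm{Binomial}(nX_{j-1},n^{-2})$ variable. So $(X_j)$ is a martingale, and

$$\operatorname{Var}X_S\le(1+nS)\pi k\le nT\pi k.$$

Let $\mathcal E$ be the event that the $k$ priorities are distinct and $0<X_j<2\pi k$ for all $j$. By a union bound and Kolmogorov's maximal inequality, $\mathcal E$ fails with probability at most

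$$\gamma:=\frac1k+\frac{4n^3T}{k}\le\frac{5n^3}{C_0}.$$

On $\mathcal E$, we claim that the workers kept at depth $2j+1$ are exactly those counted by $X_j$. Suppose that this holds for $j-1$. Then at steps $2j$ and $2j+1$ there are at most $n^2X_{j-1}<k/2$ worker candidates. At each of these steps the preceding beam contains more than $k/2$ clocks, so there are at least $k$ clock candidates. Provided that these all share the leader's main score, a worker is kept if and only if its main score is higher. This gives the claim for $j$.

The proviso is automatic for $j\le J$. During those steps the leader's descendants outrank all other clocks, so at each step either their number is multiplied by $n$ or no other clock is kept. Since $n^{2J}>k$, all clocks in the beam descend from the leader by depth $2J+1$. So the proviso also holds for $j>J$, and the claim follows.

At the final step a worker is output, because $X_S>0$. Writing $Z(y)=(z_{2j})_{J<j\le S}$, we conclude that on $\mathcal E$,

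$$Y\text{ is a worker and }Z(Y)=g(\text{the leader's key}).\tag{11}$$

**The first family** consists of the bijections $g$. Fix one of the $kn^T$ leaves, and condition on its label $y$ being a worker. The leader is chosen without regard to keys and is not an ancestor of this leaf, so its key is still uniform. By (11), the conditional probability that $\mathcal E$ occurs and this leaf is output is at most $1/|\mathcal K|$.

Hence $Q$ is the sum of a measure bounded by $(kn^T/|\mathcal K|)P$ and a measure of mass at most $\gamma$ bounded by $kn^TP$. Normalizing the two parts and using convexity of KL divergence,

$$D\le\log\frac{kn^T}{|\mathcal K|}+\gamma\log|\mathcal K|+\log2.$$

By (10), this is at most $\eta T\log n$ when $C_0$ is large.

**The second family** consists of the functions $g$ with at most $\Lambda=\lceil n^{\eta T/2}\rceil$ values. Note that $\Lambda\le|\mathcal K|$ when $C_0$ is large. The event that $Z(y)$ lies in the range of $g$ has probability at most $\Lambda/|\mathcal K|$ under $P$, and at least $1-\gamma$ under $Q$ by (11). By the data processing inequality,

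$$D\ge(1-\gamma)\log\frac{|\mathcal K|}{\Lambda}-\log2.$$

By (10), this is at least $(1-\eta)T\log n$ when $C_0$ is large.

**Indistinguishability.** We use a standard birthday argument. From the first family, draw a uniformly random bijection. From the second, draw a list of $\Lambda$ independent uniform elements of $\mathcal K$, and map each key to an independently chosen uniform position in the list.

Each evaluation of the scoring function requires at most one value of $g$. For any $q$ adaptive queries to $g$, the answers are within total variation distance $q^2/(2|\mathcal K|)$ of those of a uniformly random function in the first case, and within $q^2/(2\Lambda)$ in the second. So the two cases are within $q^2/\Lambda$ of each other. Success with probability $\frac23$ requires $q^2/\Lambda\ge\frac13$, and hence $q\ge\frac12n^{\eta T/4}$. □
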